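# Maximizing stochastic interaction by small random steps: near-optimality and determinism from a random start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ay and Wennekers trained recurrent networks of $N$ binary units by a random search that increases their stationary stochastic interaction. For small $N$ they observed that the search nearly reaches the global maximum $N\ln 2$ and makes the dynamics nearly deterministic. We prove this for large $N$, for their uniform random initialization, and for all learning rates $\epsilon\le N^{-C}$. With probability at least $1-1/N$, after $2N2^N/\epsilon$ trials the interaction is within $N^{-c}$ of $N\ln 2$ and the entropy rate is at most $N^{-c}$. The entire learning curve is explicit up to a vanishing additive error. This holds although there are local maximizers with interaction only $\ln N+O(1)$. The constants $C,c>0$ are absolute and have not been optimized.

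## 1 Introduction

Information maximization is a long-standing candidate for a principle of neural self-organization [10]. For recurrent systems, Ay [2] introduced *stochastic interaction*, the divergence of a Markov chain from the chains whose units evolve separately. If $X$ and $Y$ are consecutive states of $N$ binary units, it equals

$$I=\sum_{v=1}^N H(Y_v\,|\,X_v)-H(Y\,|\,X).\tag{1}$$

Thus $I\le N\ln2$. It comes close to this bound exactly when the whole state nearly determines its successor, while each unit on its own looks nearly like a fair coin over two time steps.

Ay and Wennekers [3] proposed that increasing $I$ drives a network towards determinism, and gave two kinds of evidence. First, adapting a support bound for static distributions [1], they showed that local maximizers of $I$ satisfy $H(Y|X)\le\ln(N+1)$. That theorem lets the law of $X$ and the transition kernel vary freely. Second, they simulated a learning process in a more constrained model, where the chain is stationary and the units update in parallel. Starting from random kernels, the process came close to $N\ln2$, with entropies near zero. Later work treated systems with input and proposed temporal learning rules [12, 13].

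The theorem of [3] does not cover the simulated model. In that model, changing one transition probability also changes the stationary distribution, so all parameters are coupled. Moreover, a description of local maximizers does not say what value learning will reach. To our knowledge, no such guarantee has been available for this model.

In the present paper we analyze the learning process itself, for large $N$ and polynomially small learning rates. It reaches the global maximum up to an additive error that tends to zero. In particular, the entropy rate tends to zero, whereas the bound $\ln(N+1)$ diverges.

Our mixing estimates use exploration arguments in the spirit of Bordenave, Caputo and Salez [5, 6]; related chains are studied in [4, 8]. Those works concern a kernel sampled once. Here the kernel changes in response to its own stationary distribution, and the main task is to control this feedback.

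The paper is organized as follows. Section 2 defines the model and the search. Section 3 states the main theorem. Section 4 discusses the course of the optimization, and Section 5 the scope of the result. The proof is given in Appendix A.

## 2 Preliminaries

### 2.1 Stationary Parallel Chains

Let $\Omega=\{0,1\}^N$. A *parallel kernel* has the form

$$K(x,y)=\prod_{v=1}^N K^{(v)}(y_v\,|\,x).$$

It is specified by the $N2^N$ numbers $K^{(v)}(1|x)\in[0,1]$. We call $(x,v)$ an *entry* of *row* $x$.

Let $p$ be stationary for $K$, and let $(X,Y)$ have law $p(x)K(x,y)$. We write

$$H(p)=H(X),\qquad H(p,K)=H(Y|X),\qquad H_v(p,K)=H(Y_v|X_v),$$

and denote the quantity (1) by $I(p,K)$. For $N\ge2$ the value $N\ln2$ is attained, for example by the cyclic shift of the units with uniform $p$. The binary entropy is $\eta(u)=-u\ln u-(1-u)\ln(1-u)$.

### 2.2 The Random Search

The following process is that of [3, Section 4.2]. The numbers $K_0^{(v)}(1|x)$ are independent and uniform on $[0,1]$. Trial $t=1,2,\dots$ consists of three operations.

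1. Choose an entry uniformly at random.
2. Add an independent uniform number from $[-\epsilon,\epsilon]$ to it, and clip the result to $[0,1]$.
3. Recompute the stationary distribution, and accept the proposal if $I$ has increased.

Let $(p_t,K_t)$ be the result of $t$ trials, counting rejected ones. If a proposal has several stationary distributions, any of them may be used. In every case $I(p_t,K_t)$ is non-decreasing.

## 3 Learning Reaches Strong Interaction

Define the *learning time* and the *learning curve* by

$$s(t)=\frac{\epsilon t}{4N2^N},\qquad \Phi(s)=2\int_0^{(1/2-s)_+}\eta(u)\,du .$$

Let $f:\Omega\to\Omega$ be the rounding of the initial kernel: $f(x)_v=1$ if and only if $K_0^{(v)}(1|x)>1/2$.

THEOREM 3.1. *There are absolute constants $C,c>0$ with the following property. Let $N$ be sufficiently large and $0<\epsilon\le N^{-C}$. Then there is a non-random $t_*\le 2N2^N/\epsilon$ such that, with probability at least $1-1/N$, the search of Section 2.2 satisfies all of the following.*

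*(i) For every $t\ge t_*$,*
$$I(p_t,K_t)\ge N\ln2-N^{-c},\qquad H(p_t,K_t)\le N^{-c}.$$

*(ii) For every $t\ge0$,*
$$\big|H(p_t,K_t)-N\Phi(s(t))\big|\le N^{-c},\qquad \sum_v H_v(p_t,K_t)\ge N\ln2-N^{-c}.$$

*(iii) At $t=t_*$,*
$$\mathrm{Prob}\{Y\ne f(X)\}\le N^{-c},\qquad H(p_t)\ge N\ln2-C\ln N .$$

Since $\Phi(s)>0$ for $s<1/2$, the theorem also determines the running time.

COROLLARY 3.2. *Under the same assumptions, with probability at least $1-1/N$ the number of trials needed to reach $I\ge N\ln2-1$ is $(2+o(1))N2^N/\epsilon$.*

## 4 The Course of the Optimization

### 4.1 Poor Local Maximizers

Theorem 3.1 cannot be deduced from an absence of poor local maximizers. For $N\ge4$, let $e_1,\dots,e_N$ be the unit vectors, with indices modulo $N$. Let $K$ run deterministically through the cycle of states $e_i+e_{i+1}$, and send all other states into this cycle. Then

$$I=2\ln2+(N-2)\,\eta\big(1/(N-2)\big)=\ln N+O(1).$$

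Consider a nearby kernel whose rows on the cycle differ from these by $u$. There is a single recurrent class, so the stationary law of $(X,Y)$ changes by $O(u)$. All four transitions of each unit have positive probability, so $\sum_vH_v$ also changes by $O(u)$. The entropy rate, however, increases by order $u\ln(1/u)$. Hence $K$ is a local maximizer.

### 4.2 The Learning Curve

Suppose every entry simply moved towards the nearer of $0$ and $1$. Its mean displacement per proposal would be $\epsilon/4$, which is unit speed in learning time. The mean entropy of a row would then be $N\Phi(s)$. With $d=1/2-s\ge0$,

$$\Phi(s)=d-d^2\ln d+(1-d)^2\ln(1-d).$$

This curve starts with slope $-2\ln2$ and flattens near $s=1/2$, in qualitative agreement with the two phases reported in [3]. By part (iii) of the theorem, the network at time $t_*$ is a random automaton with a little residual noise. The automaton is selected by the initial biases, and the stationary activity still has nearly maximal entropy.

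### 4.3 Feedback Through the Stationary Distribution

The actual acceptance of a proposal also depends on how much future entropy it causes. This is measured by the solution $h$ of a Poisson equation. In a row with enough noise, $h$ is averaged over many successors and the feedback is negligible.

That argument breaks down when the entropy of a row becomes logarithmic in $N$. Such a row can react to individual successors, and its reaction can influence its predecessors. The last part of the proof shows that these disturbances remain confined to a small set until the entropy rate is $o(1)$.

## 5 Discussion

For large networks, small learning rates and a uniform random start, the search of Ay and Wennekers produces both properties that motivated it: nearly deterministic global dynamics, and units whose own state says almost nothing about their next state. The search starts within $O(N)$ of the optimum and ends within $o(1)$ of it.

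The result is asymptotic. The proof gives $C=5000$ and $c=10^{-7}$, so it says nothing quantitative about the network sizes simulated in [3]. A learning rate independent of $N$ is not covered, nor are networks parametrized by synaptic weights. After $t_*$ we control the interaction and the conditional entropies, but not the shape of the final transition graph.

## Appendix A: Proof of Theorem 3.1

### A.1 Notation

Throughout, $N$ is large. "With high probability" means with failure probability $O(N^{-2})$. We use the standard inequalities of Hoeffding, Chernoff and Bernstein [7], the last also in its maximal form [9].

Put $n=2^N$ and let $\pi$ be uniform on $\Omega$. States are added modulo 2, and $|z|$ is the Hamming weight. We write $\nu(g)=\sum_x\nu(x)g(x)$, $\operatorname{osc}g=\max g-\min g$, and $\sigma_v(x)=(-1)^{x_v}$. Fix

$$c=10^{-7},\quad \rho=N^{-42},\quad\gamma=N^{-2300},\quad\delta=N^{-2400},\quad\kappa=\delta^5,\quad \epsilon\le N^{-5000},$$
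$$d_1=N^{-1/2+c},\quad d_2=N^{-1/2-c},\quad s_i=\tfrac12-d_i,\quad q=N^{-1/200},\quad \ell=\lceil N^{1/100}\rceil .$$

Let $t_*$ be the last $t$ with $s(t)\le s_2-\delta$.

**Noise levels.** We describe a parallel kernel by the probabilities $w(x,v)$ that unit $v$ disagrees with $f(x)_v$:

$$K(x,f(x)+z)=\prod_v w(x,v)^{z_v}(1-w(x,v))^{1-z_v}.$$

The entropy of row $x$ is $H_K(x)=\sum_v\eta(w(x,v))$, so $H(p,K)=p(H_K)$. The initial levels $W(x,v)$ are uniform on $[0,1/2]$, the states $f(x)$ are uniform on $\Omega$, and all are independent. To *reveal row $x$* means to reveal $f(x)$ and $W(x,\cdot)$.

The *reference kernel* $\bar K=\bar K_s$ has levels $\bar w_s=(W-s)_+$. It satisfies $\mathbb E H_{\bar K}(x)=N\Phi(s)$. For any kernel we put

$$Q=\min(K,\kappa),\qquad R=K-Q$$

entrywise, and use $\bar Q,\bar R$ for the reference kernel.

**Patterns.** A *pattern* is a sequence $(z_1,\dots,z_j)$ in $\Omega$, possibly empty. It has length $j$ and cost $\sum|z_i|$. It leads from $x_0$ to $x_j$, where $x_i=f(x_{i-1})+z_i$. There are at most $(L+1)(LN+1)^k$ patterns of length at most $L$ and cost at most $k$. Let $\mathcal N_k(x)$ be the set reached from $x$ by patterns of length at most $N^3$ and cost at most $k$.

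**Exceptional rows.** An entry is *central* if $W(x,v)>1/2-\gamma$. Put $F_x(u)=\#\{v:W(x,v)>1/2-u\}$. Row $x$ is *balanced* if

$$|F_x(u)-2Nu|\le N^{0.3}\qquad(0\le u\le d_1).$$

Bernstein's inequality on a grid of mesh $1/N$ shows that a row is unbalanced with probability at most $\exp(-N^{0.09})$. With $d=1/2-s$ we have $H_{\bar K}(x)=\int_0^d\eta'(d-u)F_x(u)\,du$. Hence balanced rows satisfy

$$|H_{\bar K_s}(x)-N\Phi(s)|\le N^{0.3}\eta(d_1)\le N^{-0.19}\qquad(s_1\le s\le s_2).\tag{2}$$

A row is *defective* if it is unbalanced or has a central entry. This has probability at most $3N\gamma$. Finally, put

$$\mathcal A=\{x:\mathcal N_{550}(x)\text{ contains a defective row}\}.$$

### A.2 The Initial Kernel

LEMMA A.1. *If row $x$ is balanced and $|w(x,v)-W(x,v)|\le s_2+\delta$ for all $v$, then $Q(x,\Omega)\ge q$.*

PROOF. Choose $\lceil Nd_2/2\rceil$ entries with $W>1/2-d_2/2$. Their levels lie in $[d_2/3,1-d_2/3]$. Let $\mu$ be the law obtained by flipping just these coordinates, independently with probability $d_2/3$. Then $K(x,\cdot)$ is a mixture of translates of $\mu$.

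The functional $\mu\mapsto\sum_y\min(\mu(y),\kappa)$ is concave and translation invariant, so it suffices to bound it at $\mu$. Each configuration with exactly $24000$ flips has probability at most $\kappa$. Their total probability is at least a positive constant times $(Nd_2^2)^{24000}=N^{-0.0048}$, which exceeds $q$. ∎

Draw an *arrow* from each unbalanced $x$ to $f(x)+z$ whenever $z$ has at most $\ln^2N$ ones at non-central entries of row $x$.

LEMMA A.2. *With high probability the following hold.*

*(a) Every row has at least $\sqrt N$ entries with $W\ge1/6$.*

*(b) There is no directed walk consisting of $N$ arrows.*

*(c) For every Hamming ball $U$ of radius $500$, the set $\bigcup_{u\in U}\mathcal N_{50}(u)$ contains at most $N$ defective rows, and no state belongs to $\mathcal N_{50}(u)$ for three distinct $u\in U$.*

PROOF. (a) The failure probability is at most $n(N+1)^{\sqrt N}3^{-(N-\sqrt N)}$.

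(b) By Cauchy–Schwarz, the expected number $D$ of arrows leaving a state satisfies
$$D\le(N+1)^{\ln^2N}\exp(-N^{0.09}/2)(1+6\gamma)^{N/2}\le\exp(-N^{0.08}).$$
Each specified arrow has probability $D/n$, and different rows are independent. The expected number of cycles is therefore at most $\sum_{j\ge1}D^j$. The expected number of self-avoiding walks with $N$ arrows is at most $nD^N$.

(c) Reveal the rows in the union, following patterns in order of increasing length. At most $N^{704}$ rows are revealed. The probability that $N$ of them are defective is at most $(3N^{705}\gamma)^N$.

Call a state *discovered* once it lies in $U$ or within distance $50$ of $f(x)$ for a revealed $x$. A newly revealed row $x$ *collides* if the ball of radius $50$ about $f(x)$ contains a state discovered earlier. Each row collides with conditional probability at most $N^{O(1)}/n$. Two collisions therefore have probability at most $N^{O(1)}/n^2$. Both bounds can be summed over the $n$ balls $U$.

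Give each point of $U$ its own colour, and each state discovered later the colour of the row that discovered it. A pattern from $u$ to a state of another colour must leave the colour of $u$ at a colliding row. A state reached from three points of $U$ would thus give collisions in two different colours. ∎

### A.3 The Reference Chains

Call a random function $g$ *local* if $g(y)$ is determined by $y$ and the rows reached from $y$ by patterns of length at most $N^4$ and cost at most $N^{1/4}$. There are at most $M=\exp(N^{1/3})$ such patterns.

LEMMA A.3. *Let $a\in\{\delta,\rho\}$. Let $\nu$ be a non-random measure of mass at most $1$ with atoms at most $a^5$. If $g$ is local and $|g|\le1$, then*
$$\mathbb P\{|\nu(g)-\mathbb E\nu(g)|>a\}\le\exp(-N^3/5).$$

PROOF. Put $m=\lceil N^4/a^2\rceil$ and $\tilde g=g-\mathbb Eg$. Draw $m$ independent samples from $\nu$, placing the missing mass on an extra point where $\tilde g=0$. For every initial kernel, with sampling probability at least $1/2$, the samples in $\Omega$ are distinct and the sample mean of $\tilde g$ is within $a/2$ of $\nu(\tilde g)$. This follows from $m^2a^5=o(1)$ and Chebyshev's inequality. The probability in the lemma is therefore at most twice the maximum of

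$$\mathbb P\Big\{\Big|\sum_i\tilde g(y_i)\Big|>ma/2\Big\}\tag{3}$$

over lists of at most $m$ distinct, non-random states $y_i$.

For each $i$ take an independent copy of the initial kernel, and let $G_i$ be the value of $g(y_i)$ in that copy. Construct the actual initial kernel as follows. For $i=1,2,\dots$, explore the patterns from $y_i$ in copy $i$ and transfer each revealed row. Abort this transfer on meeting another $y_j$, or a row transferred for an earlier index. Fill all remaining rows independently. The resulting kernel has the correct law, and $g(y_i)=G_i$ unless transfer $i$ was aborted.

An exploration reveals at most $M$ rows, each with a fresh uniform value of $f$. It therefore meets a specified state other than its root with probability at most $M^2/n$. Given the earlier explorations, an abort has probability at most $2mM^3/n\le2^{-N/2}$. So the probability of $N^2$ or more aborts is at most $(m2^{-N/2})^{N^2}\le\exp(-N^3/4)$.

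Fewer aborts change the sum in (3) by at most $2N^2\le ma/4$. By Hoeffding's inequality, $|\sum_i(G_i-\mathbb EG_i)|>ma/4$ has probability at most $2\exp(-N^4/32)$. ∎

For $a\in\{\delta,\rho\}$ define

$$\mathcal M_a=\{\min(\mu,a^5):\mu\text{ is a product probability measure on }\Omega\}.$$

Both classes contain $\pi$. For every parallel kernel, the rows of $Q$ belong to $\mathcal M_\delta$.

Round each parameter of $\mu$ towards the nearer of $0$ and $1$, so that its distance from that endpoint is a multiple of $\delta/N^2$. This assigns to each $\nu\in\mathcal M_a$ a measure $\nu^\circ\in\mathcal M_a$ in a *net* of size $\exp(O(N\ln N))$, with

$$\|\nu-\nu^\circ\|_1\le\delta,\qquad \nu^\circ\le2\nu.\tag{4}$$

The *grid times* are $s_2$ and the multiples of $\delta$ in $[0,s_2]$. The *observables* of a kernel $K$ at time $s$ are the functions

$$H_K/N-\Phi(s),\qquad K\sigma_v,\qquad \sigma_v\cdot K\sigma_v\qquad(1\le v\le N).$$

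They are bounded by $1$ in absolute value. For $\bar K_s$, their values at $x$ have mean zero and depend only on $x$ and row $x$.

LEMMA A.4. *With high probability, for all grid times, all observables $g$ of $\bar K$, all $a\in\{\delta,\rho\}$, $\nu\in\mathcal M_a$ and $0\le j\le N^{10}$,*
$$|\nu\bar K^jg|\le N^{11}a,\qquad \nu\bar K^j\bar R^\ell\mathbf 1\le N^{11}a,\qquad \nu\bar K^j\mathbf 1_{\mathcal A}\le N^{11}\rho,\tag{5}$$
*and $H(\pi\bar K^j)\ge N\ln2-2440\ln N$.*

PROOF. Consider a walk $x_{i+1}=f(x_i)+z_{i+1}$, where each $z_{i+1}$ is prescribed or drawn using only $W(x_i,\cdot)$. Average also over the initial kernel. Until a state is repeated, each new state is uniform given the past. A repetition within $j$ steps thus has probability at most $(j+1)^2/n$. In its absence, the row at the endpoint has not been revealed.

The matrix $\bar R$ describes such a walk with killing. By Lemma A.1, a step from an unrevealed row is killed with probability at least $q/2$. For $i\le\ell$ we obtain, pointwise,

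$$|\mathbb E\bar R^ig|\le(\ell+1)^2/n\le\delta,\qquad \mathbb E\bar R^\ell\mathbf 1\le(1-q/2)^\ell+(\ell+1)^2/n\le\delta,$$
$$\mathbb E\bar R^i\mathbf 1_{\mathcal A}\le N^{2204}(3N\gamma+N^7/n)\le\rho .$$

The last bound appends to the walk each of the at most $N^{2204}$ patterns defining $\mathcal A$.

Since $\bar w_s\le1/2$, an $\bar R$-step has cost at most $\log_2(1/\kappa)$. All these functions are therefore local. Lemma A.3, a union bound over the net and the grid, and (4) give

$$|\nu\bar R^ig|\le3a,\qquad\nu\bar R^\ell\mathbf 1\le3a,\qquad\nu\bar R^i\mathbf 1_{\mathcal A}\le3\rho .$$

The middle inequality extends the other two to $i>\ell$, and also bounds $\nu\bar R^i\bar R^\ell\mathbf 1$. Now (5) follows from

$$\bar K^j=\bar R^j+\sum_{i<j}\bar K^{j-1-i}\bar Q\bar R^i,$$

because the rows of $\bar Q$ lie in $\mathcal M_\delta$.

Finally, apply the repetition bound to two walks with independent uniform starting points. It gives $\mathbb E\|\pi\bar K^j\|_2^2\le(2j+2)^2/n$. By Markov's inequality, with high probability $\|\pi\bar K^j\|_2^2\le N^{2440}/n$ for all grid times and all $j\le N^{10}$. Use $H(\mu)\ge-\ln\|\mu\|_2^2$. ∎

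LEMMA A.5. *With high probability, for all grid times and all $\nu\in\mathcal M_\delta$ with $\nu(\Omega)\ge N^{-2}$,*
$$\sum_{j=0}^{N^2+1}\nu\bar K^j\ge N^{-3}\pi\qquad\text{pointwise.}$$

PROOF. By (4), it suffices to obtain the lower bound $2N^{-3}\pi$ for net measures of mass at least $N^{-2}/2$. Fix such a measure $\nu$ and a grid time.

Give a path $(y_0,\dots,y_j)$ the weight $\nu(y_0)\prod_i\bar K(y_{i-1},y_i)$. Call it *heavy* if its weight exceeds $\tau=N^9/n$. We maintain a queue of heavy paths and a measure $\alpha$ of deposited weight. The endpoint of a queued path is permanently *reserved*. A state $y$ is *blocked* if it is reserved or $\alpha(y)>\tau$.

Initially, queue the heavy paths of length zero and deposit the other atoms of $\nu$. While the queue contains a path of length less than $N^2$, remove it and reveal the row at its endpoint. Treat each one-step extension, ending at $y$, as follows.

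- If $y$ is blocked, discard the extension.
- If $y$ is unblocked and the extension is not heavy, add its weight to $\alpha(y)$.
- Otherwise queue the extension, reserve $y$, and discard the deposit $\alpha(y)$.

No row is revealed twice. At all times $\alpha\le2\tau$, $\alpha\le\sum_{j\le N^2}\nu\bar K^j$, and $\alpha$ is supported on unrevealed rows. Paths of each length have total weight at most $1$, so at most $(N^2+2)/\tau$ states are blocked.

Processing a path of weight $u$ discards weight $L\le u\le\kappa$. The newly revealed value of $f$ is uniform, and there are at most $u/\tau$ heavy extensions. Hence

$$\mathbb E[L\mid\text{past}]\le \frac{u(N^2+2)}{n\tau}+\frac{u}{n\tau}\le2uN^{-7}.$$

The processed paths have total weight at most $N^2$. Since $e^{L/\kappa}\le1+2L/\kappa$, the exponential Markov inequality shows that the total discarded weight exceeds $N^{-4}$ with probability at most $\exp(-(N^{-4}-4N^{-5})/\kappa)\le\exp(-N^3)$.

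A heavy path of length $N^2$ has fewer than $N$ steps of probability at most $1/2$. It thus has $\ell$ consecutive steps of larger probability, on which $\bar K\le\bar R/(1-2\kappa)$. On the event of Lemma A.4, such paths have total weight at most $2N^{13}\delta$. Outside the exceptional events, the final deposit therefore satisfies $\alpha(\Omega)\ge N^{-2}/4$.

Condition on any completed exploration with this property. For each $y$, the sum $\alpha\bar Q(y)=\sum_x\alpha(x)\bar Q(x,y)$ has independent terms in $[0,2\tau\kappa]$. By Lemma A.1 its mean is at least $\alpha(\Omega)q/(2n)\ge4N^{-3}/n$. By Chernoff's inequality it is below $2N^{-3}/n$ with probability at most $\exp(-N^3)$. A union bound over $y$, the net and the grid finishes the proof. ∎

From now on, fix an initial kernel satisfying Lemmas A.2, A.4 and A.5.

### A.4 Kernels Close to the Reference

Call a parallel kernel *admissible at time* $s\in[0,s_2]$ if

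- (A1) $|w-W|\le s+\delta$ for all entries;
- (A2) $|w-\bar w_s|\le\delta$ in all rows outside $\mathcal A$;
- (A3) $w\le4/5$ for all non-central entries.

The next statement holds for all admissible kernels simultaneously. It therefore applies however the learning history has affected the rows in $\mathcal A$.

PROPOSITION A.6. *Let $K$ be admissible at time $s$. Then it has a unique stationary distribution $p$, which is positive if $s\le s_2-\delta$. For every function $g$, the equations*
$$h_g-Kh_g=g-p(g),\qquad p(h_g)=0$$
*have a unique solution, and $\|h_g\|_\infty\le\operatorname{osc}h_g\le N^9\operatorname{osc}g$. Writing $h=h_{H_K}$, we have*
$$|p(g)|\le N^{24}(\delta+s\rho)\quad\text{for every observable }g,\tag{6}$$
$$|\nu(h)|\le N^{35}(a+s\rho)\quad\text{for }a\in\{\delta,\rho\},\ \nu\in\mathcal M_a.\tag{7}$$
*Moreover, $p(\mathcal A)\le N^{-9}$ and $H(p)\ge N\ln2-2441\ln N$.*

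PROOF. *Comparison.* Let $\bar K$ be the reference kernel at the last grid time not exceeding $s$. Its levels differ from those of $K$ by at most $\Delta(x)=2\delta+2s\mathbf 1_{\mathcal A}(x)$. Corresponding rows differ by at most $2N\Delta(x)$ in $\ell^1$. Corresponding observables also differ by at most $2N\Delta(x)$, since $\eta$ has modulus of continuity $u\ln(e/u)$ and $\Delta\ge\delta$.

Let $\nu\in\mathcal M_a$, $j\le N^{10}$ and $E=a+s\rho$. By (5), $\nu\bar K^j\Delta\le3N^{11}E$. The identity $K^j-\bar K^j=\sum_{i<j}\bar K^i(K-\bar K)K^{j-1-i}$ and (5) now give

$$\|\nu K^j-\nu\bar K^j\|_1\le6N^{22}E,\qquad |\nu K^jg|\le N^{23}E\tag{8}$$

for every observable $g$ of $K$.

*Mixing.* Call $x$ an *exit* if $Q(x,\Omega)\ge N^{-2}$. Balanced rows are exits by Lemma A.1. From a non-exit, the chain takes a transition of probability greater than $\kappa$ with probability at least $1-N^{-2}$. By (A3), every such transition is an arrow. Lemma A.2(b) implies that, from any state, an exit is visited before time $N$ with probability at least $1/2$.

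Apply Lemma A.5 and (8) to the row of $Q$ at the first exit. It follows that every row of

$$P=\frac1{2N^2}\sum_{j<2N^2}K^j$$

dominates $N^{-5}\pi/4$, up to an error of $\ell^1$-norm at most $N^{-10}$. Any two rows thus overlap in mass at least $N^{-6}$, and

$$\operatorname{osc}(Pg)\le(1-N^{-6})\operatorname{osc}g.\tag{9}$$

In particular, only constant functions are fixed by $K$. This gives uniqueness of $p$, and existence and uniqueness of $h_g$. From

$$h_g-K^jh_g=\sum_{i<j}K^i(g-p(g))\tag{10}$$

we get $\operatorname{osc}(h_g-Ph_g)\le2N^2\operatorname{osc}g$. Together with (9), this proves the bound on $h_g$.

For $K=\bar K_{s_2}$ there is no comparison error, so this kernel is irreducible. If $s\le s_2-\delta$, then (A1) gives $\bar w_{s_2}\le w<1$. Every transition of $\bar K_{s_2}$ is then possible under $K$, and $p>0$.

*Averages.* Write $P^{N^7}=\sum_{j\le N^{10}}c_jK^j$ as a convex combination. By (9), $\|P^{N^7}g-p(g)\|_\infty\le e^{-N}\operatorname{osc}g$. Taking $\nu=\pi$ and $a=\delta$ in (8) gives $|p(g)|\le2N^{23}(\delta+s\rho)$ for observables, and hence (6). Averaging (10) with the weights $c_j$ gives

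$$|\nu(h)|\le e^{-N}N^{10}+N^{10}\cdot3N^{24}E,$$

which proves (7).

Finally, (8) shows that $p$ is within $N^{-10}$ in $\ell^1$ of $\sum_jc_j\pi\bar K^j$. Such an error changes entropy by at most $1$. The last two assertions follow from Lemma A.4 and concavity of entropy. ∎

### A.5 The Acceptance Rule

Let $\mu_x^{v,0}$ and $\mu_x^{v,1}$ be row $x$ with $w(x,v)$ replaced by $0$ and $1$, respectively. Put $\partial_vh(x)=\mu_x^{v,1}(h)-\mu_x^{v,0}(h)$.

LEMMA A.7. *Let $K,K'$ be admissible at time $s\le s_2-\delta$. Suppose they differ only at $(x,v)$, where their levels are $w\ne w'$. Then*
$$I(p',K')-I(p,K)=-p'(x)(w'-w)\left[\frac{\eta(w')-\eta(w)}{w'-w}+\partial_vh(x)+r\right],\tag{11}$$
*where $p'(x)>0$ and $|r|\le N^{36}(\delta+s\rho)$.*

PROOF. Integrating the Poisson equation against $p'$ gives the classical perturbation identity (cf. [11])

$$p'(g)-p(g)=p'\big((K'-K)h_g\big)=p'(x)(w'-w)\,\partial_vh_g(x).$$

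Taking $g=H_K$ and adding the change in the entropy of row $x$ gives the first two terms of (11).

The stationary law of $(X_u,Y_u)$ is determined by the two numbers $p(K\sigma_u)$ and $p(\sigma_u\cdot K\sigma_u)$. By the same identity, each changes by at most $p'(x)|w'-w|(2+2N^9)$. The entropy $H_u$ is a smooth function of these numbers near the origin, where it attains its maximum $\ln2$. By (6), its gradient along the relevant segment is $O(N^{24}(\delta+s\rho))$. Summing over $u$ bounds $r$. ∎

Call a trial *regular* if a proposed decrease of the level is accepted and a proposed increase is rejected. Trials proposing no change count as regular. A trial is regular whenever the bracket in (11) is positive. For $w,w'\le1/2$, the difference quotient is at least

$$\eta'(\max(w,w'))\ge4\big(\tfrac12-\max(w,w')\big).$$

Call row $x$ *diffuse* if $\sum_v\min(w(x,v),1-w(x,v))\ge\ln^2N$. Then both $\mu_x^{v,0}$ and $\mu_x^{v,1}$ have atoms at most $\exp(1-\ln^2N)\le\kappa$, so they belong to $\mathcal M_\delta$. By (7), $|\partial_vh(x)|+|r|\le(\gamma+s)/N$. Under the assumptions of Lemma A.7 we conclude:

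$$\text{a trial in a diffuse row is regular if }\max(w,w')\le\tfrac12-\tfrac12(\gamma+s).\tag{12}$$

### A.6 The Early Stages

In terms of noise levels, the proposed increments are still independent and uniform on $[-\epsilon,\epsilon]$. For a fixed entry, let $Z^+(t)$ and $Z^-(t)$ be the sums of their positive and negative parts up to trial $t$, before clipping. For $t\le t_*$, each sum has mean $s(t)$, variance at most $\epsilon$, and independent terms in $[0,\epsilon]$. Since $\delta^2/\epsilon\ge N^{200}$, the maximal Bernstein inequality gives, with high probability,

$$|Z^\pm(t)-s(t)|\le\delta/4\qquad\text{for all entries and all }t\le t_*.$$

Fix this event. The rest of the proof is deterministic.

During learning time $u$, any level moves by at most $u+\delta$, even if the last proposal is included. If all trials at an entry have been regular, its level after trial $t$ is $(W-Z^-(t))_+$. At the next trial, with learning time $s$, both its current and its proposed level are then within $\delta$ of $\bar w_s$.

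We prove by induction on $t\le t_*$ that the following trials are regular:

- (R1) those at non-central entries with $s\le1/8$;
- (R2) those in non-defective rows with $s\le s_1$;
- (R3) all those in rows outside $\mathcal A$.

Suppose this holds before trial $t$. Then the current kernel and the proposal are admissible at time $s=s(t)$. Indeed, the bound on movement gives (A1), and (R3) gives (A2). By (R1), non-central levels are at most $1/2+\delta$ up to time $1/8$, and at most $3/8+3/8+3\delta$ afterwards. This gives (A3).

At a non-central entry whose earlier trials were regular, $\max(w,w')\le1/2-\gamma-s+\delta$. By (12), it remains for (R1) and (R2) to check that the row is diffuse.

For $s\le1/8$, Lemma A.2(a) and (A1) give $\sqrt N$ levels in $[1/25,2/3]$ in every row. For $s\le s_1$, a non-defective row has at least $Nd_1/2$ entries with $W>1/2-d_1/2$. Their levels lie in $[d_1/3,4/5]$, and $Nd_1^2/6\ge\ln^2N$. This proves (R1) and (R2). Since $\mathcal A$ contains every defective row, it also proves (R3) up to time $s_1$.

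### A.7 The Nearly Deterministic Stage

We continue the induction for $s>s_1$. Put

$$B=N^{10},\quad b=N^{0.01},\quad\beta=N^{-0.1},\quad\theta=N^{-1/4},\quad\lambda=N^{-0.24}.$$

Proposition A.6 gives $|h|\le B$.

**Non-defective rows.** In such a row, all current and proposed levels are at most $3d_1\le\lambda\theta$, by (R2) and the bound on movement. At the start of this stage their sum is at most $3N^{2c}$. By (12), the sum can increase only while it is below $\ln^2N$. It therefore stays below $N^{3c}$. Concavity of $\eta$ gives $H_K(x)\le N^{4c}$, and hence

$$|H_K(x)-N\Phi(s)|\le N^{4c}.\tag{13}$$

Put $T=(K-\rho^5)_+$ entrywise. The rows of $K-T$ belong to $\mathcal M_\rho$. The Poisson equation, (6) and (7) imply

$$|h|\le|H_K-N\Phi(s)|+T|h|+1/N.\tag{14}$$

For non-defective $x$, Lemma A.1 and the bound on the levels give

$$T(x,\Omega)\le1-q,\qquad T(x,f(x)+z)\le(\lambda\theta)^{|z|}\mathbf 1_{\{|z|\le500\}}.\tag{15}$$

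**A measure of exposure to defects.** For $j\le N^3$, let $D_j(x,y)$ be the least cost of a pattern of length at most $j$ from $x$ to $y$. Set it to $\infty$ if there is no such pattern of cost at most $50$. Define

$$\psi_j(x)=B\sum_{y\text{ defective}}\theta^{D_j(x,y)}.$$

These functions are non-decreasing in $j$ and are at least $B$ on defective rows. For $j<N^3$,

$$\psi_j(f(x))\le\psi_{j+1}(x),\qquad\sum_{1\le|z|\le500}\theta^{|z|}\psi_j(f(x)+z)\le2\psi_{j+1}(x)+1.\tag{16}$$

The first inequality is immediate. For the second, apply Lemma A.2(c) to the ball about $f(x)$. At most $N$ defective rows $y$ contribute, each for at most two values of $z$. A contribution with $|z|+D_j(f(x)+z,y)\le50$ is at most $B\theta^{D_{j+1}(x,y)}$. The other contributions sum to at most $2NB\theta^{50}\le1$.

**A bound valid at every state.** We claim that

$$|h|\le\psi_i+b+B(1-q)^i\qquad(0\le i\le\ell).$$

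This is clear for $i=0$, and on defective rows for every $i$. At a non-defective row, (15) and (16) give

$$T\psi_i\le(1-q+2\lambda)\psi_{i+1}+\lambda\le\psi_{i+1}+\lambda .$$

The step from $i$ to $i+1$ now follows from (13), (14) and $qb\ge N^{4c}+\lambda+1/N$. Since $B(1-q)^\ell=o(1)$, we obtain

$$|h(x)|\le2b\,\psi_j(x)\qquad\text{whenever }j\ge\ell\text{ and }\psi_j(x)\ge1.\tag{17}$$

**Induction over short time intervals.** Divide the remaining learning time into at most $N^2$ blocks of length at most $N^{-2}$. In block $k=1,2,\dots$ put $j=k(\ell+1)$ and $J=j+\ell$. Thus $J+1<N^3$, and $J+1$ is the value of $j$ in the next block. We maintain the following assertion at the start of each block:

$$\psi_j(x)<1\quad\Longrightarrow\quad|H_K(x)-N\Phi(s)|\le\beta/2.\tag{18}$$

For the first block it follows from (2) and (R2). Within a block, both $H_K(x)$ and $N\Phi(s)$ change by $O(\ln N/N)$. So (18) holds throughout the block with $\beta$ in place of $\beta/2$.

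Consider any trial in the block. For $0\le i\le\ell$, let $m_i$ be the maximum of $|h|$ on $\{\psi_{j+i}<1\}$, or zero if this set is empty. Suppose $\psi_{j+i+1}(x)<1$. Then $x$ is non-defective, and $\psi_{j+i}(f(x))<1$. In (14), split the successors according to whether $\psi_{j+i}<1$. By (15)–(17),

$$m_{i+1}\le\beta+1/N+(1-q)m_i+6b\lambda\le(1-q)m_i+2\beta .$$

Thus $m_\ell\le B(1-q)^\ell+2\beta/q\le1$. We have shown that $|h|\le1$ where $\psi_J<1$, and $|h|\le2b\psi_J$ elsewhere.

Now let $\psi_{J+1}(x)<1$, and define

$$\chi_J(x,v)=2b\sum_{|z|\le500,\ z_v=1}\theta^{|z|-1}\psi_J(f(x)+z).$$

Split each of $\mu_x^{v,0}$ and $\mu_x^{v,1}$ into its truncation at $\rho^5$ and a remainder. The truncation is controlled by (7). The remainders are supported on points $f(x)+z$ with $|z|\le500$. There their atoms are at most $(\lambda\theta)^{|z|}$ and $\theta^{|z|-1}\mathbf 1_{\{z_v=1\}}$, respectively. Using $\psi_J(f(x))<1$ and (16), we get

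$$|\mu_x^{v,0}(h)|\le1/N+1+6b\lambda\le2,\qquad|\mu_x^{v,1}(h)|\le2+\chi_J(x,v).$$

The difference quotient in (11) is at least $\eta'(3d_1)\ge0.4\ln N$. Hence the trial at $(x,v)$ is regular unless $\chi_J(x,v)\ge1$.

If $x\notin\mathcal A$, then $\psi_{J+1}(x)=0$ and $\chi_J(x,v)=0$ for every $v$. This proves (R3) throughout the block.

It remains to recover (18) for the next block. Let $\psi_{J+1}(x)<1$. By (16),

$$\#\{v:\chi_J(x,v)\ge1\}\le\sum_v\chi_J(x,v)\le3000\,b/\theta=3000N^{0.26}.$$

The functions $\psi_J$ and $\chi_J$ depend only on the initial kernel and are non-decreasing in $J$. All other entries of row $x$ have therefore had only regular trials, in this block and in every earlier one. By (2), at the end of the block,

$$|H_K(x)-N\Phi(s)|\le N^{-0.19}+N\eta(\delta)+3000N^{0.26}\eta(3d_1)\le\beta/2.$$

This completes both inductions.

### A.8 Conclusion

We have shown that $K_t$ is admissible at time $s(t)$ for every $t\le t_*$. By (6) and the description of $H_v$ in the proof of Lemma A.7,

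$$|H(p_t,K_t)-N\Phi(s(t))|\le1/N,\qquad\sum_vH_v(p_t,K_t)\ge N\ln2-1/N$$

for all these $t$. Also $N\Phi(s(t_*))=O(N^{-2c}\ln N)$. Hence $N\ln2-I\le N^{-c}$ at $t_*$, and by monotonicity at every later trial. In the identity

$$N\ln2-I=H(p,K)+\sum_v\big(\ln2-H_v(p,K)\big),$$

all terms are non-negative. Since $\Phi$ is non-negative and non-increasing, (i) and (ii) follow.

At $t_*$, the levels outside $\mathcal A$ are at most $1/2$, so they satisfy $w\le\eta(w)$. Therefore

$$\mathrm{Prob}\{Y\ne f(X)\}\le p_{t_*}(\mathcal A)+H(p_{t_*},K_{t_*})\le N^{-c}.$$

The bound on $H(p_{t_*})$ is part of Proposition A.6. This proves (iii). The exceptional events have total probability $O(N^{-2})\le1/N$. ∎
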